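# REGRESSION UNDER UNKNOWN DIFFERENTIAL RESTRICTIONS: DIMENSION REDUCTION AND THE PRICE OF NONLINEARITY

Claude

*Autonomous unpublished manuscript*

An additive interactive regression (AIR) function of order $A$ solves a system of differential equations whose characteristic variety has dimension $A$. This paper asks whether that fact alone accounts for the fast rates available in AIR models. The regression function, together with finitely many latent functions, is assumed to have $s$ bounded derivatives and to solve an unknown smooth system on a neighborhood of the regressor set. The complex characteristic variety of the system has dimension at most $A$ at every point. The regressors are arbitrary points of a compact subset of $\mathbb R^d$, and the errors are independent and sub-Gaussian.

We show that a single estimator has mean average squared error $O(n^{-2s/(2s+A+\eta)})$. For linear systems this holds for every $\eta>0$ and every integer $s\ge1$. For nonlinear systems it holds once $s$ exceeds a threshold that depends on $\eta$, $d$, the differential order, and the number of unknown functions. A threshold is necessary. For each $2\le A<d$ we exhibit a known quadratic system under which, for every $s$, the rate on some designs is no better than that of dimension $A+1/(s+1)$, up to logarithms.

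## 1. INTRODUCTION

This paper studies which restrictions on a regression function circumvent the curse of dimensionality. Without restrictions, the best rate for the squared error of an estimator of an $s$ times differentiable function of $d$ regressors is $n^{-2s/(2s+d)}$ (Stone [19]). Stone [20] proposed, as a heuristic principle, that under a restriction $d$ should be replaced by the dimensionality of the restricted model.

Andrews and Whang [1] confirmed the principle for AIR models, in which the regression function is a sum of functions of at most $A$ regressors each. Their result holds for arbitrary fixed regressors, with an arbitrarily small loss in the exponent. Horowitz and Mammen [15] treat unknown links, Goldenshluger and Lepski [12] additive multi-index models, Schmidt-Hieber [18] compositions, and Christie and Aston [5] symmetries. Each of these analyses starts from a description of the regression function in terms of functions of fewer variables.

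Theory often supplies an equation and no such description. For a known linear differential operator, Doumèche et al. [8] bound the risk of a kernel estimator in terms of the eigenvalues of an associated problem. Brogat-Motte et al. [4] obtain rates when values of a known operator are also observed. Doumèche [7] studies equations that hold approximately, and gives a lower bound that covers some nonlinear ones. We know of no published result that gives the rate under a general overdetermined system with smooth coefficients, or under a general nonlinear system.

We measure the dimensionality of a system by the dimension $A$ of its characteristic variety. For AIR models this is the usual order. We then prove three things.

1. Every smooth linear system of dimensionality at most $A$ permits estimation at the rate of dimension $A+\eta$, for every $\eta>0$.
2. The same is true of every smooth nonlinear system of dimensionality at most $A$, if the solution is smooth enough given $\eta$.
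3. At any fixed smoothness, Stone's principle fails by a power of $n$ for a certain quadratic system.

The first two results need no ellipticity, hyperbolicity, analyticity, or integrability condition. The estimator is not told the system, which ranges over a nonparametric family.

The results have three limitations. The system must hold on a neighborhood of the regressor set. The proof gives no useful numerical value for the smoothness threshold. The estimator is not designed to be practical.

Section 2 defines the models and the estimator. Section 3 proves the main technical result, which converts a count of approximate equations into a bound on the number of series terms. Section 4 derives the rates of convergence. Section 5 gives the nonlinear counterexample.

## 2. DIFFERENTIAL RESTRICTIONS AND THEIR ESTIMATION

The observations are
$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n,\tag{2.1}$$
with $x_i$ in a known compact set $\mathcal X\subset\mathbb R^d$. As in [1], the criterion is
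$$\operatorname{MASE}(\hat g,g)=n^{-1}\sum_{i=1}^nE(\hat g(x_i)-g(x_i))^2 .$$

We take $g$ to be the first component of a real vector function $u=(u_1,\dots,u_N)$. The other components, if any, are latent. Let $J^ru$ list the derivatives of $u$ of orders $0,\dots,r$, where $r\ge1$. A *restriction* is a system of $q$ equations
$$F(x,J^ru(x))=0.\tag{2.2}$$
Let $a_\alpha(x)$ be the $q\times N$ matrix of derivatives of $F$ with respect to the argument $\partial^\alpha u$, evaluated at $(x,J^ru(x))$. The *symbol* at $x$ is
$$\sigma_x(\xi)=\sum_{|\alpha|=r}a_\alpha(x)\xi^\alpha .$$
Its *characteristic variety* is $\{\xi\in\mathbb C^d:\sigma_x(\xi)\text{ is not injective}\}$.

Let $\Sigma_A$ be the set of symbols whose characteristic variety has complex dimension at most $A$. It is open, by upper semicontinuity of dimension in projective families. A restriction with symbols in $\Sigma_A$ has *dimensionality at most $A$*.

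Write $\|u\|_s$ for the largest supremum norm of a derivative of order at most $s$ of a component of $u$. Fix positive integers $s,\kappa,B$ and a compact set $\Sigma\subset\Sigma_A$. Let $O$ be the open $1/B$-neighborhood of $\mathcal X$.

**Assumption A.1.** The $x_i\in\mathcal X$ are nonrandom. The $U_i$ are independent, and $Ee^{tU_i}\le e^{\bar\sigma^2t^2/2}$ for all $t$ and a known $\bar\sigma>0$.

**Assumption A.2.** $u\in C^s(O)$ and $\|u\|_s\le B$.

**Assumption A.3.** We have $s\ge r$, and $u$ solves (2.2) on $O$ for some $F$ with $\|F\|_\kappa\le B$. Moreover, $\sigma_x\in\Sigma$ for all $x\in O$.¹

**Assumption A.4.** In the sense of distributions, $u$ solves a linear system $\sum_{|\alpha|\le r}a_\alpha(x)\partial^\alpha u=f(x)$ on $O$, with $\|a_\alpha\|_\kappa,\|f\|_\kappa\le B$ on $\mathbb R^d$. Moreover, $\sigma_x\in\Sigma$ for all $x\in O$.

A *model* $\mathcal G$ is the set of all $g=u_1$ that satisfy A.2 and A.3, or A.2 and A.4, for given $(r,N,q,s,\kappa,B,\Sigma)$. Different members of a model may solve different systems.

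The following restrictions illustrate the definitions.

(i) An AIR function of order $A$ satisfies $\partial_{j_0}\cdots\partial_{j_A}g=0$ for all distinct $j_0,\dots,j_A$. The characteristic variety consists of the vectors with at most $A$ nonzero coordinates, so it has dimension $A$.

(ii) The zeros on the right-hand sides in (i) may be replaced by arbitrary smooth functions of $(x,J^Ag)$. High-order interactions are then unknown functions of lower-order ones. The symbol is unchanged.

(iii) Suppose each latent $u_b$ is an unknown function of $A$ variables $v_1,\dots,v_A$ with independent gradients, each a regressor or an earlier latent function. Then $du_b\wedge dv_1\wedge\cdots\wedge dv_A=0$. The symbol is triangular, and the dimensionality is at most $A$. Sums of earlier functions may be adjoined without raising it. This covers nested separability.

(iv) Any single equation for $g$ whose symbol is nowhere the zero polynomial has dimensionality at most $d-1$.

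To define the estimator, let $\Sigma$ run through a countable exhaustion of each $\Sigma_A$, and list the resulting models as $\mathcal G_1,\mathcal G_2,\dots$. Every model is contained in one of these. Let $\mathcal N_{ij}$ be a smallest $2^{-i}$-net of $\mathcal G_j$ in the supremum norm on $\mathcal X$. Give each of its members the penalty $\pi(f)=\log|\mathcal N_{ij}|+i+j$. The estimator $\hat g$ minimizes
$$\sum_{l=1}^n(Y_l-f(x_l))^2+4\bar\sigma^2\pi(f)\tag{2.3}$$
over the disjoint union of the nets. This is a minimum complexity estimator in the sense of Barron and Cover [2]. It depends only on $\mathcal X$ and $\bar\sigma$.

## 3. COUNTING EQUATIONS VERSUS COUNTING SERIES TERMS

On $L^2(\mathbb R^d)$, let $Z=(x_1,\dots,x_d,-i\partial_1,\dots,-i\partial_d)$. Let $W_k$ be the complex span of the products of at most $k$ of these operators. For $z\in\mathbb R^{2d}$, let $|Q|_z$ be the sum of the absolute values of the coefficients of $Q$ in the ordered monomials in $Z-z$. Put $|Q|=|Q|_0$.

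For $z=(x_0,\xi_0)$, let $e_z(x)=\pi^{-d/4}\exp(i\xi_0'x-|x-x_0|^2/2)$. With constants that depend only on $d$ and the degrees,
$$|PQ|_z\le C|P|_z|Q|_z,\qquad |Q^*|_z\le C|Q|_z,\qquad \|Qe_z\|\le C|Q|_z .\tag{3.1}$$
We also use the identity
$$v=(2\pi)^{-d}\int\langle v,e_z\rangle e_z\,dz,\tag{3.2}$$
and the fact that affine symplectic changes of $Z$ are implemented by unitary operators. See Folland [10].

Let $\Pi_M$ be the spectral projection of $\sum_jZ_j^2$ on $[0,M^2]$. It projects onto at most $M^{2d}$ Hermite functions.

Let $E$ be a set of Schwartz functions of norm at most one, and put $[Q]=\sup_{v\in E}\|Qv\|$. Given $C_0$, $M$, and an integer $0\le A\le d$, consider the following condition.

**Condition H($k$).** (a) $[Q]\le M^{C_0k}|Q|$ on $W_k$. (b) $[Q]\le M^{-k}|Q|$ on a subspace of $W_k$ of codimension at most $C_0k^{d+A}$.

**THEOREM 1.** *Given $d,A,C_0,T$ and $\eta>0$, there are $k_0$ and $M_0$ with the following property. If $M\ge M_0$ and H($k$) holds for $1\le k\le k_0$, then $\Pi_ME$ lies within distance $M^{-T}$ of a subspace of dimension at most $M^{2A+\eta}$.*

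**Comment 1.** Only finitely many equations are used, and they need hold only up to a power of $M$. This is what lets the theorem absorb nonanalytic coefficients and linearization errors.

**Comment 2.** The proof draws on several known ideas. Counting functions by packing symplectic images of balls is the uncertainty principle of Fefferman [9]. The induction on scales is in the manner of Yomdin [23]. Lemma 2 is a quantitative substitute for the integrability theorem of Gabber [11], and its second step adapts Joseph's proof of Bernstein's inequality (see [6]).

### 3.1. Preliminaries

The case $A=d$ is trivial, so let $A<d$. Call a sequence of pairs $(E,M)$ *admissible* if $M\to\infty$ and, for some $C_0$, each H($k$) holds eventually. We omit the index of the sequence. All estimates are for large $M$, and "bounded" means bounded along the sequence.

Admissibility is preserved if $M$ is replaced by $M^\theta$, $0<\theta\le1$. It is also preserved if $E$ is replaced by $\mathcal UE$, where $\mathcal U$ is unitary, preserves Schwartz space, and the operators $\mathcal U^*Z_j\mathcal U$ are polynomials in $Z$ of bounded degree with coefficients $M^{O(1)}$. Indeed, conjugation then maps $W_k$ into $W_{Ck}$ with norm at most $M^{Ck}$, and one applies H($(C+1)k$).

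Let $D(E,M,T)\ge1$ be the least dimension of a nonzero subspace that approximates $\Pi_ME$ within $M^{-T}$. Let $a^*\le2d$ be the supremum of $\limsup\log D/\log M$ over all $T$ and all admissible sequences. It suffices to prove
$$a^*\le2A,\tag{3.3}$$
because counterexamples to Theorem 1 with $k_0,M_0\to\infty$ would form an admissible sequence.

A semialgebraic set has *bounded complexity* if it is described by boundedly many polynomial relations of bounded degree, with arbitrary real coefficients. This property is preserved by quantification over real variables and by semialgebraic choice [22]. We use the following result.

**Yomdin–Gromov lemma** [3, 13]. *Fix $L$. A semialgebraic subset of a fixed box, of bounded complexity and dimension $p$, is the union of the images of boundedly many maps $(0,1)^{p'}\to\mathbb R^m$, $p'\le p$. These maps are semialgebraic of bounded complexity, and their derivatives of orders $1,\dots,L$ are bounded by one.*

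We call semialgebraic maps of cubes with bounded complexity and bounded derivatives *charts*. The standard symplectic form on $\mathbb R^{2d}$ is $\omega$.

### 3.2. Location of $E$ in Phase Space

Fix an admissible sequence and a positive integer $T$. Let $j\ge T$ be a large integer, chosen in Lemma 2. Put $k=(2d+4)j$ and $\epsilon=1/(8k)$. By John's theorem, there is a Hermitian seminorm $[\cdot]'$ on $W_k$ with $[\cdot]\le[\cdot]'\le C[\cdot]$.

For a symplectic matrix $G$, define $|\cdot|_{G,z}$ and $e_{G,z}$ as before, with $GZ$ in place of $Z$. Let $S_G$ be the set of $z$ for which some linear functional $\lambda$ on $W_k$ satisfies
$$\lambda(1)=1,\qquad|\lambda(Q)|\le M^\epsilon|Q|_{G,z},\qquad|\lambda(Q)|\le M^T[Q]' .\tag{3.4}$$
Define
$$S=\{|z|\le2M:\ \operatorname{dist}(Gz,S_G)\le M^{1/15}\text{ for all symplectic }G\text{ with }\|G\|\le M^{1/30}\}.$$
The sets $S_G$ and $S$ are semialgebraic of bounded complexity.

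**LEMMA 1.** *If $|z|\le2M$, $z\notin S$, and $v\in E$, then $|\langle v,e_z\rangle|\le CM^{d-T}$.*

**Proof of Lemma 1.** Suppose $z'\notin S_G$. Apply the Hahn–Banach theorem to the infimal convolution of the two seminorms in (3.4). It gives $P\in W_k$ with $|P|_{G,z'}\le M^{-\epsilon}$ and $[1-P]\le M^{-T}$. Write
$$v=\sum_{l<J}P^l(1-P)v+P^Jv,\qquad J=8kT.$$
Pair this with $e_{G,z'}$ and move the powers of $P$ to the other side. By (3.1), $|\langle v,e_{G,z'}\rangle|\le CM^{-T}$.

If $z\notin S$, this bound holds for some allowed $G$ and all $|z'-Gz|\le M^{1/15}$. A Gaussian integral gives
$$|\langle e_{G,z'},e_z\rangle|\le\exp(-c|z'-Gz|^2/\|G\|^2).$$
Now use (3.2) for the family $e_{G,z'}$. ∎

### 3.3. The Symplectic Rank of $S$

**LEMMA 2.** *There is $c_0>0$, depending only on $d$, such that the following holds if $j$ is large enough. Every $C^2$ chart $\varphi$ with values in $M^{-1}S$ satisfies $|\varphi^*\omega^{A+1}|\le M^{-c_0}$.*

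**Proof of Lemma 2.** Suppose the bound fails along a subsequence. Let $\mathbb L\subset\mathbb R^{2d}$ be the coordinate plane of the first $A+1$ canonical pairs.

*Step 1: a flat symplectic patch.* Restrict $\varphi$ to $2A+2$ source coordinates on which the Pfaffian of $\varphi^*\omega$ is at least $cM^{-c_0}$ at some point. The least singular value of the restricted differential is then at least $cM^{-c_0}$. A symplectic matrix $G$ of norm $O(M^{Cc_0})$, with $C=C(d)$, maps its range onto $\mathbb L$.

On a cube of side $M^{-1/2}$ at this point, $M\varphi$ is affine up to $O(1)$. Take $c_0$ small. Then $\|G\|\le M^{1/30}$, and some cube of side $M^{1/3}$ in a translate of $\mathbb L$ has all its points within $M^{1/10}$ of $S_G$.

For $y$ in that cube, choose $\psi(y)\in S_G$ semialgebraically with $|\psi(y)-y|\le M^{1/10}$. Rescale the cube and the displacement to unit size, and apply the Yomdin–Gromov lemma to the graph. The projections of the charts cover the cube, so one of them has Jacobian bounded below at some point. By the inverse function theorem, on a subcube of side $cM^{1/3}$,
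$$|D(\psi-\mathrm{id})|\le CM^{1/10-1/3},\qquad|D^2\psi|\le CM^{1/10-2/3}.$$
Thus $\psi$ is affine up to $o(1)$ on a ball of radius $2M^{1/4}$, and its tangent plane tends to $\mathbb L$.

A translation and a further symplectic matrix near the identity move this tangent plane onto $\mathbb L$. We obtain generators $Z'$, affine in $Z$ with coefficients $O(M^2)$, with the following property. For every $y\in\mathbb L$ with $|y|\le M^{1/4}$, some functional $\lambda_y$ satisfies
$$\lambda_y(1)=1,\qquad|\lambda_y(Q)|\le CM^\epsilon|Q|'_y,\qquad|\lambda_y(Q)|\le CM^T[Q].\tag{3.5}$$
Here $|\cdot|'_y$ refers to $Z'-y$.

*Step 2: many independent operators at each point.* Let $W''$ be the algebra generated by the last $d-A-1$ canonical pairs of $Z'$. On $W''$ the norms $|\cdot|'_y$ coincide, and we write $|\cdot|'$. Fix $\lambda=\lambda_y$. Let $t$ be the largest integer with $t^2<\dim W''_j$. Let $\varsigma$ be the $(t+1)$th singular value of the form $(P,Q)\mapsto\lambda(PQ)$ on $W''_{2j}$. We claim that $\varsigma\ge cM^{-1/8}$.

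There are subspaces $V_1,V_2\subset W''_j$ of codimension at most $t$ such that $|\lambda(PQ)|\le C\varsigma|P|'|Q|'$ whenever $P,Q\in W''_{2j}$ and either $P\in V_1$ or $Q\in V_2$. Since $t^2<\dim W''_j$, some $H\in W''_j$ with $|H|'=1$ has $\lambda(PHQ)=0$ for all $P\in V_1^\perp$ and $Q\in V_2^\perp$. Hence
$$|\lambda(PHQ)|\le C\varsigma|P|'|Q|'\qquad(P,Q\in W''_j).$$

Commutation with a generator differentiates ordered monomials, up to a factor $\pm i$. Therefore $|\lambda(\partial^\alpha H)|\le C\varsigma$ for every formal derivative of $H$.

Let $H_\alpha$ be the coefficients of $H$, and choose $\alpha$ to maximize $|H_\alpha|(KM^\epsilon)^{|\alpha|}$, where $K$ is a large constant. By (3.5), the constant term of $\partial^\alpha H$ dominates the value of $\lambda$. Thus
$$|\lambda(\partial^\alpha H)|\ge|H_\alpha|/2\ge cM^{-\epsilon j},$$
and the claim follows.

Consequently there is a subspace $V_y\subset W''_{2j}$ of dimension $t+1\ge c_dj^{d-A-1}$ such that
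$$\sup\{|\lambda_y(PQ)|:P\in W''_{2j},\ |P|'\le1\}\ge cM^{-1/8}|Q|'\qquad(Q\in V_y).\tag{3.6}$$
The constant $c_d$ depends only on $d$.

*Step 3: independence across points.* Let $y$ range over the grid $(2dj)^{-1}M^{1/4}\{0,\dots,j\}^{2A+2}$ in $\mathbb L$. Let $p_y$ be the tensor product Lagrange polynomials of this grid, read as ordered polynomials in the first $A+1$ pairs of $Z'$. They satisfy $|p_{y'}-1_{\{y'=y\}}|'_y\le CM^{-1/4}$.

Consider $Q=\sum_yp_yQ_y$ with $Q_y\in V_y$ and $\max_y|Q_y|'=1$. At a maximizing $y$, (3.5) and (3.6) give $P\in W''_{2j}$ with $|P|'\le1$ and
$$|\lambda_y(PQ)|\ge cM^{-1/8}-CM^{\epsilon-1/4}.$$
Hence $[PQ]\ge cM^{-T-1/8}$. In particular, the sums $Q$ form a space of dimension at least $c_dj^{d+A+1}$.

By H(a), both $|Q|$ and $[P^*PQ]$ are at most $M^{C_1j}$, for an integer $C_1$ that depends only on $d$ and $C_0$. Since $[PQ]^2\le[Q][P^*PQ]$ and $j\ge T$,
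$$[Q]>M^{-k'}|Q|,\qquad k'=(2C_1+2d+4)j.$$
Condition H($k'$)(b) now forces $c_dj^{d+A+1}\le C_0(k')^{d+A}$. This is false for large $j$. ∎

### 3.4. A Covering by Symplectic Balls

Call a map of $\mathbb R^{2d}$ *tame* if it is a composition of affine symplectic maps and shears $(x,\xi)\mapsto(x,\xi+\nabla h(x))$, with $h$ a real polynomial.

**LEMMA 3.** *Let $0<\eta<1$. There are a constant $C_2\ge1$ and a finite set $\mathcal C\subset(0,1/(C_2+2))$, both depending only on $d$ and $\eta$, with the following property. The set $M^{-1}S$ can be partitioned into measurable pieces $\Omega$, each assigned a type $c\in\mathcal C$, so that, with $\rho=M^{-c}$:*

*(a) there are $O(\rho^{-2A-\eta})$ pieces of type $c$;*

*(b) each is mapped into a ball of radius $O(\rho)$ about zero by a tame map $\Phi$;*

*(c) $\Phi$ has an associated unitary operator $\mathcal U$, preserving Schwartz space, with*
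$$\mathcal U^*Z\mathcal U=M\Phi(Z/M)+M^{-1}\Psi(Z/M),\tag{3.7}$$
*where the ordered polynomials $\Phi$ and $\Psi$ have bounded degree and coefficients $O(\rho^{-C_2})$.*

**Proof of Lemma 3.** Fix an integer $L\ge4d/\eta$, and use $C^{2L+1}$ charts.

*Step 1: reduction to nearly constant ranks.* Say that a chart has property $(a,b,\gamma)$ if
$$|\varphi^*\omega^{a+1}|+|\wedge^{b+1}D\varphi|=O(\gamma)$$
on its whole cube. By Lemma 2, $M^{-1}S$ is covered by boundedly many charts with property $(A,2d,M^{-c_0})$.

Let $\tau=\gamma^\theta$, with $\theta=\theta(d,L)$ small. Call a point *good* if $|\varphi^*\omega^a|\ge\tau$ and $|\wedge^bD\varphi|\ge\tau$. Zeroth powers equal one. The other points form two semialgebraic sets. Reparametrizing these gives boundedly many charts with property $(a-1,b,\tau)$ or $(a,b-1,\tau)$.

The process ends after at most $3d$ rounds. It therefore suffices to cover the image of the good points of one chart.

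*Step 2: a normal form at a good point.* Call a quantity *moderate* if it is $O(\tau^{-C})$, and *tiny* if it is $O(\gamma^{1/2}\tau^{-C})$, with $C=C(d,L)$. By interpolation between derivatives, the derivatives up to order $L$ of $\varphi^*\omega^{a+1}$ and $\wedge^{b+1}D\varphi$ are tiny. Tininess of their Taylor coefficients survives moderate changes of source coordinates and composition with moderate symplectic maps.

Move the good point and its image to the origin. The $b$th singular value of $D\varphi(0)$ has moderate reciprocal, and the next is tiny. On the span of the first $b$ singular directions, $\omega$ has $2a$ singular values with moderate reciprocals, and the rest are tiny.

Symplectic Gram–Schmidt therefore gives moderate linear symplectic coordinates $(z',y,y^*,z'')$ of the following kind. The vector $z'$ consists of $a$ canonical pairs, $y\in\mathbb R^{b-2a}$ is conjugate to $y^*$, and $z''$ contains the remaining pairs. The $(z',y)$ part of $D\varphi(0)$ has a moderate right inverse, and the *normal* part $(y^*,z'')$ is tiny.

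We claim that after a tame map with moderate coefficients, all Taylor coefficients of the normal part of $\varphi$ up to degree $L$ are tiny. Suppose this holds in degrees below $l$, where $2\le l\le L$.

Use the $(z',y)$ part of $\varphi$ as the first $b$ source coordinates. Derivatives of the normal part in the remaining source directions are then minors of order $b+1$, so their Taylor coefficients are tiny. Up to tiny terms, the degree $l$ normal part is thus a pair of homogeneous polynomial maps,
$$y^*=f(z',y),\qquad z''=f''(z',y).$$
Up to sign and tiny terms, the degree $l-1$ part of $\varphi^*\omega^{a+1}$ is
$$(a+1)(\omega')^a\wedge\sum_i d_yf_i\wedge dy_i,$$
where $\omega'$ is the symplectic form in $z'$. Hence $f$ is a gradient in $y$, up to a tiny polynomial.

It follows that some homogeneous Hamiltonian of degree $l+1$, with moderate coefficients, has a vector field whose normal part on $\{y^*=0,z''=0\}$ is $-(f,f'')$, up to tiny terms. One takes a potential for $f$ plus a term linear in $z''$.

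Write this Hamiltonian as a linear combination of $(l+1)$th powers of fixed linear forms. The flow of each power is tame. The composition of these flows equals the identity plus the required vector field, up to terms of degree at least $2l-1>l$. This completes the induction.

*Step 3: the covering.* Let $\delta=\tau^{C_3}$, with $C_3=C_3(d,L)$ so large that all the moderate factors above are at most $\delta^{-1}$. Take $\theta$ so small that $\gamma^{1/2}\le\delta^{L+1}$.

Within distance $\delta$ of the good point, Taylor's theorem shows that the transformed chart is $O(1)$ and its normal part is $O(\delta^L)$. Put $\rho=\delta^{L/2}$ and apply the symplectic map $(y,y^*)\mapsto(\rho y,y^*/\rho)$. All coordinates except $z'$ are now $O(\rho)$. So $O(\rho^{-2a})$ balls of radius $O(\rho)$ cover the image, and each can be translated to zero.

The good points are covered by $O(\delta^{-2d})=O(\rho^{-\eta})$ such neighborhoods. This proves (a) and (b).

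*Step 4: the unitary operators.* For each factor $\Phi_0$ of $\Phi$, implement $z\mapsto M\Phi_0(z/M)$ by a unitary operator. For a shear this is multiplication by $\exp(iM^2h(x/M))$. Compose these operators. Each interchange of two components of $Z/M$ contributes a factor $M^{-2}$, which gives (3.7).

The numbers and degrees of the factors depend only on $d$ and $L$, and hence so does $C_2$. Reducing $\theta$ makes every type smaller than $1/(C_2+2)$. ∎

### 3.5. Proof of Theorem 1

Let $\Omega$ be a piece of type $c$, and let $z\in M\Omega$. By (3.7),
$$|\mathcal U^*Z_l\mathcal U|_z\le CM\rho+C\rho^{-C_2}\le CM\rho .$$
Put $M'=M^{1-c+\nu}$, where $0<\nu<\min\mathcal C$. By (3.1), for every $J$,
$$\|(1-\Pi_{M'})\mathcal Ue_z\|\le(M')^{-2J}\Big\|\Big(\sum_lZ_l^2\Big)^J\mathcal Ue_z\Big\|\le C_JM^{-2J\nu}.\tag{3.8}$$

Apply $\Pi_M$ to (3.2), with $v\in E$. For $|z|>2M$ we have $\|\Pi_Me_z\|\le e^{-c'|z|^2}$, because the squared Hermite coefficients of $e_z$, grouped by degree, are Poisson probabilities with mean $|z|^2/2$. By Lemma 1, the whole complement of $S$ therefore contributes $O(M^{3d-T})$.

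On $M\Omega$, (3.8) lets us replace $\langle v,e_z\rangle$ by $\langle\Pi_{M'}\mathcal Uv,\mathcal Ue_z\rangle$. Hence
$$\Pi_Mv=\sum_\Omega K_\Omega\Pi_{M'}\mathcal Uv+O(M^{3d-T}),$$
where the $K_\Omega$ are linear contractions that do not depend on $v$.

Every sequence of pairs $(\mathcal UE,M')$ of a given type is admissible. So $\Pi_{M'}\mathcal UE$ lies within $M^{-T}$ of a space of dimension $(M')^{a^*+o(1)}$. This is uniform over the pieces, as one sees by choosing the worst piece for each $M$.

Add the dimensions. There are $O(M^d)$ pieces, and $T$ and the admissible sequence were arbitrary. Therefore
$$a^*\le\max_{c\in\mathcal C}\{c(2A+\eta)+(1-c+\nu)a^*\}.$$
Here it is essential that $\mathcal C$ depends only on $d$ and $\eta$. Letting $\nu\to0$ gives $a^*\le2A+\eta$, and (3.3) follows. ∎

## 4. RATES OF CONVERGENCE

Let $H(\varepsilon,\mathcal G)$ be the logarithm of the $\varepsilon$-covering number of $\mathcal G$ in the supremum norm on $\mathcal X$.

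**THEOREM 2.** *Let $\eta>0$. There are integers $s_0=s_0(\eta,d,r,N)$ and $\kappa_0=\kappa_0(\eta,d,r,N,s)$ with the following property. Let $\mathcal G$ be a model with $\Sigma\subset\Sigma_A$ and $\kappa\ge\kappa_0$, defined either*

*(a) by Assumptions A.2 and A.4, with any $s\ge1$, or*

*(b) by Assumptions A.2 and A.3, with $s\ge s_0$.*

*Then*
$$H(\varepsilon,\mathcal G)\le C\varepsilon^{-(A+\eta)/s}\qquad(0<\varepsilon\le1),\tag{4.1}$$
*and, under Assumption A.1, the estimator (2.3) satisfies*
$$\sup_{g\in\mathcal G}\operatorname{MASE}(\hat g,g)\le Cn^{-2s/(2s+A+\eta)}.\tag{4.2}$$
*The constant does not depend on $n$ or on the regressors.*

**Comment 1.** The condition on $\kappa$ is automatic for a $C^\infty$ system. The exponent in (4.2) does not involve $d$, although the constant and the threshold $s_0$ do.

**Comment 2.** The dimension $A\ge1$ cannot be lowered in general. Example (i) contains all smooth functions of $A$ regressors, to which the lower bound of [19] applies.

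**Comment 3.** Section 5 shows that $s_0$ must tend to infinity as $\eta\to0$.

The proof rests on a local consequence of Theorem 1. Fix a smooth function $\chi$ that is supported in the open unit ball and equals one for $|y|\le1/2$.

**LEMMA 4.** *For $0<\eta<1/2$ there is an integer $\beta=\beta(\eta,d,r,N)$ with the following property. Fix $s\ge1$, $K$, and a compact $\Sigma\subset\Sigma_A$, and let $R$ be sufficiently large. Let $\mathcal L=\sum_{|\alpha|\le r}a_\alpha\partial^\alpha$ have $\|a_\alpha\|_\beta\le K$ on the unit ball and symbol in $\Sigma$ at the origin. Then the functions $w$ on the unit ball with*
$$\|w\|_0\le1,\qquad\|w\|_s\le KR^{(1-\eta)s},\qquad\|\chi\mathcal Lw\|_{H^{-r}}\le R^{-\beta}\tag{4.3}$$
*fall into at most $\exp(R^{A+(2d+2)\eta})$ classes, each of diameter at most $1/2$ in the supremum norm on $\{|y|\le R^{-\eta}\}$.*

**Proof of Lemma 4.** Put $\ell=R^{-\eta}$, $M=R^{1/2+\eta}$, and
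$$\mathcal Tf=e^{\Delta/(2R^2)}\big(e^{-|y|^2/(2\ell^2)}f\big).$$
Let $E$ consist of the functions $\mathcal T(\chi w_i)$, for all components $w_i$ of all $w$ in (4.3). Use the generators $Z=(R^{1/2}y,-iR^{-1/2}\partial_y)$.

For $Q\in W_k$ we have $[Q]\le CR^{k/2}|Q|$. This gives H($k$)(a). It also shows, as in (3.8), that $\|v-\Pi_Mv\|$ is smaller than every power of $1/R$, uniformly on $E$.

We next verify H($k$)(b). Let $\sigma\in\Sigma_A$. The maximal minors of $\sigma$ annihilate the graded module $\mathbb C[\xi]^N/\mathbb C[\xi]^q\sigma$. Their span contains a regular sequence of $d-A$ forms of degree $rN$. So the part of the module in degrees at most $k$ has dimension at most $N(rN)^d(k+1)^A$.

Choose a graded complement $\mathcal V$ of $\mathbb C[\xi]^q\sigma$ in these degrees. The same $\mathcal V$ spans the quotient for all nearby symbols, with bounded coefficients. By compactness of $\Sigma$, the constants below are uniform.

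Let $J=\lceil k(1+3/\eta)\rceil$, and let $\sigma$ be the symbol of $\mathcal L$ at zero. For a homogeneous row vector $h$, the operator $y^\mu h(\partial)\mathcal L$ differs from $y^\mu h(\partial)\sigma(\partial)$ by terms that have lower differential order or vanish to higher order at zero.

Triangular elimination therefore writes every row operator $P$ of order at most $k$, with polynomial coefficients of degree at most $k$, as
$$P=P_0+P_1\mathcal L+P_2 .\tag{4.4}$$
Here:

- $P_0$ lies in the span of $y^\mu\mathcal V(\partial)$, $|\mu|<J$;
- $P_1$ has polynomial coefficients and order at most $k-r$;
- $P_2$ has order at most $k$, and its coefficients are $O(|y|^J)$.

If $\beta\ge J+k$, all three depend linearly and boundedly on $P$, with coefficients measured in $C^J$.

Direct calculation gives $Q\mathcal T=\mathcal TQ^\#$ for $Q\in W_k$, where $Q^\#$ is a polynomial of degree at most $k$ in $(y,\partial_y)$ with coefficients $O(R^{k/2}|Q|)$. Apply (4.4) to $Q^\#$ acting on each of the $N$ components. Require that all the resulting $P_0$ vanish. This imposes at most
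$$N^2(rN)^dJ^d(k+1)^A\le C_0k^{d+A}$$
linear conditions on $Q$, with $C_0=C_0(\eta,d,r,N)$.

For such $Q$ with $|Q|=1$, move all derivatives onto the Gaussian kernel of $\mathcal T$. Each costs at most a factor $CR$. The term $P_2$ contributes $O(R^{3k/2}\ell^{J-k})=O(R^{-3k/2})$. The term $P_1\chi\mathcal Lw$ contributes $O(R^{3k/2-\beta})$. The term $P_1[\mathcal L,\chi]w$ is supported in $|y|\ge1/2$, so its contribution is exponentially small. Thus H($k$)(b) holds for large $R$, if $\beta\ge\max(J+k,r)$.

Take $k_0$ from Theorem 1 with $T=d+1$, and choose $\beta$ to serve all $k\le k_0$ and all $A\le d$. Then $E$ lies within $2R^{-(d+1)/2}$ of a space of dimension at most $M^{2A+\eta}\le R^{A+(2d+1)\eta}$.

It remains to recover $w$. Let $f=e^{-|y|^2/(2\ell^2)}\chi w_i$, so that $\|f\|_s\le CR^{(1-\eta)s}$. Let $m$ be smooth, compactly supported, and equal to one near zero. Then
$$\|f-m(-i\partial/R)f\|_0\le CR^{-s}\|f\|_s\to0.$$
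The map $\mathcal T(\chi w_i)\mapsto m(-i\partial/R)f$ is a Fourier multiplier with norm $O(R^{d/2})$ from $L^2$ to $L^\infty$. On $|y|\le\ell$, the Gaussian factor in $f$ is at least $e^{-1/2}$.

On that ball, therefore, the functions $w$ lie uniformly within $o(1)$ of a space of real dimension at most $2NR^{A+(2d+1)\eta}$. They are bounded by one, so the volume bound for covering a finite dimensional ball completes the proof. ∎

**Proof of Theorem 2.** We prove (4.1) with $(4d+2)\eta$ in place of $\eta$, for $0<\eta<1/2$. This suffices. Let $\beta$ be as in Lemma 4, and let $m_0$ be the number of arguments of $F$. Put
$$s_0=\beta+2r+1,\qquad\kappa_0=r+\lceil m_0(s+\beta+1)/\eta\rceil .$$

Attach to each admissible $u$ one system that it solves. Let $\mathcal X_i$ be the closed $1/(Bi)$-neighborhood of $\mathcal X$. We construct partitions of the set of all $u$ into classes of diameter at most $2^{-i}$ on $\mathcal X_i$. For a large initial $i$, a finite partition exists by the Arzelà–Ascoli theorem.

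Consider one class at stage $i$. Put $\varepsilon=2^{-i}$ and $R=\varepsilon^{-1/s}$. First divide the class so that, within each part, the systems differ by at most $\varepsilon R^{-\beta-1}$ in $C^r$ on a fixed box containing all relevant arguments. A ball of $C^\kappa$ in $m_0$ variables has $\delta$-entropy $O(\delta^{-m_0/(\kappa-r)})$ in $C^r$ [16]. So $\exp(CR^\eta)$ parts suffice.

Fix a member $\tilde u$ of one part, and let $\tilde a_\alpha$ be the coefficient matrices of its system. For $x_0\in\mathcal X_{i+1}$ and $t=R^{-\eta}$, the ball of radius $t$ about $x_0$ lies in $\mathcal X_i$. For each $u$ in the part, define
$$w(y)=\varepsilon^{-1}(u-\tilde u)(x_0+ty),\qquad\mathcal L=\sum_{|\alpha|\le r}t^{r-|\alpha|}\tilde a_\alpha(x_0+ty)\partial_y^\alpha .$$
The coefficients of $\mathcal L$ are bounded in $C^\beta$, and the first two bounds in (4.3) hold.

In case (a), subtracting the two linear systems gives $\|\chi\mathcal Lw\|_{H^{-r}}\le CR^{-\beta-1}$.

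In case (b), interpolation gives $|J^r(u-\tilde u)|\le C\varepsilon R^r$ on the ball. A second-order Taylor expansion of the system of $\tilde u$ then gives
$$\|\mathcal Lw\|_0\le C(R^{-\beta-1}+\varepsilon R^{2r})\le CR^{-\beta-1}.$$

So Lemma 4 applies in both cases. Cover $\mathcal X_{i+1}$ by $O(R^{2d\eta})$ balls of radius $R^{-2\eta}$ and intersect the resulting partitions. The original class splits into at most $\exp(CR^{A+(4d+2)\eta})$ classes of diameter at most $\varepsilon/2$ on $\mathcal X_{i+1}$. Summing the geometric series of exponents over the stages proves (4.1).

For (4.2), let $\|\cdot\|$ be the Euclidean norm of the vector of values at the regressors. Assumption A.1 and $\sum_fe^{-\pi(f)}\le1$ give
$$E\sum_f\exp\left\{\frac{U'(f-g)}{2\bar\sigma^2}-\frac{\|f-g\|^2}{8\bar\sigma^2}-\pi(f)\right\}\le1 .$$
By Jensen's inequality, the exponent evaluated at $f=\hat g$ has nonpositive mean. Combining this with the definition of $\hat g$ yields
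$$E\|\hat g-g\|^2\le\inf_f\{2\|f-g\|^2+8\bar\sigma^2\pi(f)\}.$$
Apply (4.1) to a listed model containing $\mathcal G$, and choose $2^{-i}$ of order $n^{-s/(2s+A+\eta)}$. ∎

## 5. THE PRICE OF NONLINEARITY

Let $2\le A<d$ and $\mathcal X=[0,2\pi]^d$. Write $t=x_1$, $y=x_2$, and $z=(x_3,\dots,x_{A+1})$. Consider the following system for complex functions $v_1,v_2,c_1,c_2$ and a real function $h$:
$$\begin{gathered}(\partial_t-ih\partial_y)v_1=c_1v_2,\qquad(\partial_t-ih\partial_y)v_2=c_2v_1,\\ \partial_3(c_1,c_2,h)=0,\qquad\partial_j(v_1,v_2,c_1,c_2,h)=0\quad(j>A+1).\end{gathered}\tag{5.1}$$
This is a quadratic restriction with $r=1$ and $N=9$. Its characteristic variety is
$$\{(\xi_1^2+h^2\xi_2^2)\xi_3=0,\ \ \xi_j=0\text{ for }j>A+1\},$$
which has dimension $A$ for every value of $h$.²

Let $\mathcal G^*_s$ be the set of functions $g=\operatorname{Re}v_1$ that arise from solutions with $\|\cdot\|_s\le1$ on the unit neighborhood of $\mathcal X$.

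**THEOREM 3.** *Suppose the errors are standard normal. For every integer $s\ge1$ there is $c>0$ such that, for all large $n$ and some regressors in $\mathcal X$,*
$$\inf_{\tilde g}\sup_{g\in\mathcal G_s^*}\operatorname{MASE}(\tilde g,g)\ge c\,(\log n)^{-5}\,n^{-2s/(2s+A+1/(s+1))}.$$

**Comment 1.** For every $\kappa$, the set $\mathcal G_s^*$ lies in a model of Section 2. By Theorems 2 and 3, its effective dimension exceeds $A$ for every $s$ and tends to $A$ as $s\to\infty$. Theorem 2(a) rules out such an excess for smooth linear restrictions.

**Comment 2.** The switching of exponential waves below is adapted from the nonuniqueness examples of Cohen and Pliś (see [14, Sec. 13.6]). Making the coefficients into unknowns is a device of Métivier [17].

**Proof of Theorem 3.** Put
$$K=\lceil n^{1/(2s+A+1/(s+1))}\rceil,\qquad\Lambda=2(s+2)\log K,\qquad\ell=(\Lambda^2/K)^{1/(s+1)},\qquad\theta=t/\ell .$$

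*Step 1: the coefficients.* Fix a smooth function $a$ with $a(\theta+1)=a(\theta)+1$, equal to $1$ on $[0,1/5]$ and to $0$ on $[2/5,3/5]$. Fix a smooth $\psi$ with values in $[0,1]$, supported in $[-1,3/5]$ and equal to one on $[-4/5,2/5]$. Define
$$\zeta=y+i\frac\Lambda Ka(\theta),\qquad h=\frac{\Lambda}{K\ell}a'(\theta),\qquad w_j=\exp(ijK\zeta+\Lambda j^2/2).$$
The operator $\partial_t-ih\partial_y$ annihilates every entire function of $\zeta$.

Let $p_1$ and $p_2$ be the sums of $\psi(\theta-j)w_j$ over even and odd $j$, respectively. At any point, each sum has at most one nonzero term.

Where $\psi(\theta-j)$ rises, $a=j$ and the other sum equals $w_{j-1}$. Where it falls, $a=j$ and the other sum equals $w_{j+1}$. In both cases the ratio of $w_j$ to the other sum is $e^{-\Lambda/2}e^{\pm iKy}$.

Hence $(p_1,p_2)$ solves (5.1), with $c_1$ and $c_2$ locally zero or of the form
$$\ell^{-1}\psi'(\theta-j)e^{-\Lambda/2}e^{\pm iKy}.$$
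The choices of $\Lambda$ and $\ell$ make $\|(c_1,c_2,h)\|_s\to0$.

*Step 2: many solutions with these coefficients.* For integers $k\in[K/\ell,2K/\ell]$, let $\phi_k$ be $(p_1,p_2)e^{-ik\zeta}$, normalized so that its Euclidean length has supremum one. This length depends only on $t$. We have
$$\log|w_je^{-ik\zeta}|=\frac\Lambda2\left\{(j-a)^2-(a-k/K)^2+(k/K)^2\right\}.$$
On the support of $\psi(\theta-j)$, both $j-a$ and $a-\theta$ are bounded. Writing $\Delta_k=|\theta-k/K|$, we obtain
$$|\phi_k|\le\min\{1,e^{C\Lambda-\Lambda\Delta_k^2/4}\},\qquad|\partial^\alpha\phi_k|\le C\{K(1+\Delta_k)\}^{|\alpha|}|\phi_k|,$$
$$|\partial_t\phi_k|\le C\Lambda\ell^{-1}(1+\Delta_k)|\phi_k| .$$
The derivative bounds use the fact that a wave is cut off only where the other wave is larger. In particular, $|\phi_k|\ge1/2$ on an interval of length $c\ell/\Lambda$ inside $[0,2\pi]$.

There are $D\asymp K^A/\ell$ functions $\phi_ke^{im'z}$ with $m\in\{1,\dots,K\}^{A-1}$. For a vector of signs $b$, put
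$$v^b=\mu\sum_{k,m}b_{km}\phi_ke^{im'z},\qquad\mu=K^{-s-A/2}\Lambda^{-2}.$$
Every $v^b$ solves (5.1) with the coefficients of Step 1.

At each point, the squares of the derivatives of any order at most $s$ of the $D$ functions sum to $O(K^{2s+A})$. Apply Hoeffding's inequality on a grid of polynomial size, and use the polynomial bound on the derivatives of order $s+1$. This gives
$$\|v^b\|_s\le C\mu K^{s+A/2}\sqrt{\log K}\le1$$
for at least half of the sign vectors.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign vectors. So we may select $e^{D/8}/2$ of the admissible vectors with pairwise distances at least $D/4$.

*Step 3: the testing bound.* Take an equally spaced product grid in $[0,2\pi)^{A+1}$, with $\lceil2K/\ell\rceil$ values of $y$, $K$ values of each coordinate of $z$, and as many values of $t$ as $n$ permits. There are at least $cK^{2s}$ values of $t$. Set the other coordinates to zero, and use the remaining observations to repeat distinct grid points.

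On the grid, the $D$ vector functions are orthogonal, and their mean squares lie between $c\ell/\Lambda$ and $C\ell$.

Suppose all four real components of $v^b$ are observed with independent standard normal errors. The Kullback–Leibler divergences are at most $Cn\mu^2\ell D=o(D)$. The squared average distances are at least
$$cD\mu^2\ell/\Lambda\ge cK^{-2s}\Lambda^{-5}.$$
By Fano's inequality [21], every estimator of the four components has maximal risk at least $cK^{-2s}\Lambda^{-5}$.

Finally, (5.1) is invariant under multiplication of $(v_1,v_2)$ by $i$ and under exchange of the indices 1 and 2. Thus each of the four real components belongs to $\mathcal G_s^*$. Applying an estimator $\tilde g$ to each of them shows that its maximal risk is at least one quarter of this bound. ∎

## NOTES

1. Only a bounded set of arguments of $F$ matters. Any smooth $F$ can therefore be cut off so that its derivatives are bounded.

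2. By the Cauchy–Kovalevskaya theorem, the analytic solutions of (5.1) are locally parametrized by nine real functions of $A$ variables. So $A$ is also the dimensionality suggested by counting arbitrary functions.
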